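# The Stochastic Complexity of Unrealizable Rules to Within a Constant per Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic complexity of binary classification under the 0-1 loss is studied with no assumption on the rule producing the labels. Meir and Merhav (1995) determined this quantity up to a bounded term for realizable rules, but only up to $o(n)$ for unrealizable ones. We obtain the same precision in both cases. For a regular class with $k$ parameters, the stochastic complexity equals the code length of the best fit to the sample, plus $k\log n$, plus a remainder of order one. The coefficient does not depend on the target. In particular it is $k$, and not $k/2$, when the expected error has a quadratic minimum. For the perceptron with $d$ inputs the penalty is $(d-1)\log(n/d)+O(d)$ for all $n\ge d$, so the expansion also holds in the thermodynamic limit. Both results follow from a Laplace formula valid for every prior on every class of finite VC dimension.

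**Keywords:** stochastic complexity, unrealizable rules, thermodynamic limit

## 1. Introduction

This paper concerns the cost of describing $n$ binary labels by means of a hypothesis class which need not contain the rule that generated them. The cost is measured by the stochastic complexity $L$ of Rissanen (1986), formed from the 0-1 loss at inverse temperature $\beta$. For classes of finite VC dimension, Theorem 1 of Meir & Merhav (1995) gives
$$EL=n\log(1+e^{-\beta})+\beta n\lambda^*+o(n),$$
where $\lambda^*$ is the least expected error in the class. If there are $k$ parameters and the expected error grows like the $s$-th power of the distance from its minimizer, they bound the last term from above by $(k/s)\log n+O(1)$. They show this bound to be exact for realizable rules. For unrealizable rules they obtain no matching lower bound, and they leave open the thermodynamic limit, in which the dimension grows in proportion to $n$.

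Expansions which include the logarithmic term are known for smooth likelihoods and losses (Clarke & Barron, 1990; Yamanishi, 1998) and for singular analytic models (Watanabe, 2009; see Wang & Yang, 2026, for related bounds). A penalty of $\log n$ per parameter is familiar for realizable rules (Amari & Murata, 1993) and for correctly specified discontinuous densities (Ghosal & Samanta, 1997). The unrealizable 0-1 problem is of a different kind, because the empirical error is a rough random function whose minimizer typically lies at distance $n^{-1/3}$ from the best parameter (Kim & Pollard, 1990). For this problem there are PAC-Bayesian inequalities (Catoni, 2007), concentration rates (Syring & Martin, 2023) and limit laws for the posterior mean (Jun, et al., 2015). To our knowledge, existing results leave $L$ undetermined within a window of order $d\log(n/d)$, where $d$ is the VC dimension. This is the size of the very term one wishes to find. In the thermodynamic limit, variational formulas have recently been proved for perceptrons with Gaussian patterns (OpenAI, 2026; see also Chen & Mourrat, 2026). They describe the limit at fixed $n/d$ for particular models of the data, and do not address arbitrary targets.

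Our purpose is to determine the logarithmic term for all targets at once. Let $\Lambda_{\min}$ be the least number of training errors. We prove that
$$L=n\log(1+e^{-\beta})+\beta\Lambda_{\min}+k\log n+O(1)\tag{1}$$
for regular $k$-parameter classes. For the perceptron, the last two terms become $(d-1)\log(n/d)+O(d)$, with constants independent of $d$. The remainders have exponential tails, and neither a margin condition nor uniqueness of the best hypothesis is needed.

The reason for (1) is that the roughness of the empirical error confines the posterior to a region of radius about $d/n$, however flat the expected error may be. In one dimension this is the localization phenomenon of Golosov (1984), and replica calculations predict similar freezing in high-dimensional Gaussian landscapes (Fyodorov, 2008). The closest result in learning theory is that of Caponnetto & Rakhlin (2006), who show that the set of near minimizers of the empirical error shrinks. To reach (1) the radius must be found without any logarithmic loss. We do this by bounding the entropy of the posterior on all scales in terms of its own logarithm.

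Section 2 describes the model. Section 3 introduces a family of tempered posteriors, which section 4 uses to prove localization. The general Laplace formula and Eq. (1) are derived in section 5, and the thermodynamic limit is treated in section 6. Section 7 turns to the choice of temperature, and section 8 lists some remaining questions. Two geometric lemmas are proved in the appendices.

## 2. Definitions and Models

The examples $\xi_i=(x_i,y_i)\in X\times\{\pm1\}$, $i=1,\dots,n$, are i.i.d., and the inputs have law $D$. The conditional law of the label is arbitrary, so every deterministic target $y=f(x)$ is included. The hypothesis space $\mathcal H$ has VC dimension at most $d$, where $1\le d\le n$, and carries a prior $P$. The usual measurability conditions are assumed. We write
$$\lambda(h,\xi)=1\{h(x)\ne y\},\qquad \bar\lambda(h)=E\lambda(h,\xi),\qquad \Lambda(h)=\sum_{i=1}^n\lambda(h,\xi_i),$$
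and $\lambda^*=\inf\bar\lambda$, $\Lambda_{\min}=\min\Lambda$. For $0<\beta<\infty$ the stochastic complexity is
$$L=n\log z_\beta-\log Z,\qquad Z=\int e^{-\beta\Lambda}\,dP,\qquad z_\beta=1+e^{-\beta},\tag{2}$$
and the posterior is $d\mu=Z^{-1}e^{-\beta\Lambda}dP$.

Unless stated otherwise, $C$ denotes a constant depending only on $\beta$. It may change from line to line, and is bounded on compact subsets of $(0,\infty)$. We write $U=O_e(a)$ if $E\exp(|U|/Ca)\le2$. This relation is preserved by addition and implies $E|U|\le Ca$. By Jensen's inequality, if $Y\ge1$, $a\ge1$ and $EY\le e^{Ca}$, then $\log Y=O_e(a)$.

Distances are measured by $\rho(h,g)=D\{h\ne g\}$, and $B(g,r)$ is the closed ball in $\mathcal H$. A set is *$r$-separated* if its members are at mutual distances greater than $r$. Put
$$r_0=\frac dn,\qquad N(g)=\max_{h\in B(g,2r_0)}\#\{i:h(x_i)\ne g(x_i)\}.$$
Our error terms depend on a single number $A\ge e$, which involves neither the labels nor the prior.

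**ASSUMPTION 1.** For all $g\in\mathcal H$ and $r\ge r_0$:

(i) For $t\ge1$, an $r$-separated subset of $B(g,tr)$ has at most $(At)^d$ members.

(ii) There is a set $W(g,r)\subset X$ with $D(W(g,r))\le Ar$, such that $D(\{h\ne g\}\setminus W(g,r))\le r$ for all $h\in B(g,14r)$.

(iii) $EN(g)\le d\log A$.

Conditions of type (ii) come from active learning (Balcan & Long, 2013; Zhang & Chaudhuri, 2014). The assumption excludes no VC class. To see this, let $\mathrm{DIS}(g,r)$ be the set of inputs on which some member of $B(g,r)$ differs from $g$, and consider the disagreement coefficient (Giné & Koltchinskii, 2006; Hanneke, 2007)
$$\theta=\max\Big\{e,\ \sup_{g,\ r\ge r_0}\frac{D(\mathrm{DIS}(g,r))}{r}\Big\}\le\max\{e,n/d\}.$$

**LEMMA 1.** *Assumption 1 always holds with $\log A\le C\log\theta$, where $C$ is absolute.*

The proof is in Appendix A. We shall also use four standard facts. The first is due to Haussler (1995), and the others can be found in Boucheron, et al. (2013, chapters 6 and 13).

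- **(F1)** Under any input law, an $\epsilon$-separated subset of $\mathcal H$, $0<\epsilon\le1$, has at most $e(d+1)(2e/\epsilon)^d\le(4e^2/\epsilon)^d$ members.
- **(F2)** For fixed inputs and independent fair signs, $E\sup_h|\sum_{i\le q}\epsilon_ih(x_i)|\le C\sqrt{dq}$.
- **(F3)** If $V$ is a function of $q$ independent variables, each of which can change it by at most $b$, then $\log Ee^{t(V-EV)}\le t^2b^2q/8$.
- **(F4)** If $N$ is a supremum of sums $\sum_i\varphi(x_i)$ over a class of $\{0,1\}$-valued functions of independent variables, then $\log Ee^{tN}\le(e^t-1)EN$. This is the inequality for self-bounding functions.

## 3. Tempered Posterior Distributions

We begin by partitioning $\mathcal H$ at the scales $r_l=4^lr_0$. Let $G_0$ be a maximal $r_0$-separated subset of $\mathcal H$, and let $G_l$ be a maximal $r_l$-separated subset of $G_{l-1}$. Send each hypothesis to a nearest point of $G_0$, each point of $G_0$ to a nearest point of $G_1$, and so on. The hypotheses which arrive at the same point of $G_l$ form a *cell* $c$ of level $l$, and that point is its center $g_c$. The partitions are finite and nested. A cell of level $l$ lies within $r_0+\dots+r_l\le2r_l$ of its center. Cells of zero prior mass are discarded.

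For each cell put $Z_c=\int_ce^{-\beta\Lambda}dP$. The *tempered posterior* $\nu_l$ is defined on the cells of level $l$ by
$$\nu_l(c)=\frac{Z_c^{\,m}}{\sum_{c'}Z_{c'}^{\,m}},\qquad m=2^{-l},\qquad \nu_l(\,\cdot\mid c)=\mu(\,\cdot\mid c).\tag{3}$$
Thus $\nu_0=\mu$. Raising the weights of whole cells to a power is a device from the theory of glasses (Monasson, 1995).

Fix a level and write $\nu=\nu_l$. Let $\nu^-$ be the same measure computed without the last example, and define $u$ by $d\nu=(1+u)\,d\nu^-$. The next lemma says that an example always favors the hypotheses which classify it correctly, by an amount proportional to the weight of those which disagree. A monotonicity of this kind also underlies the isolation lemma of Mulmuley, et al. (1987).

**LEMMA 2.** *We have $e^{-\beta}\le1+u(h)\le e^\beta$ and*
$$y_nh(x_n)\,u(h)\ \ge\ m(1-e^{-\beta})\,\nu^-\{h':h'(x_n)\ne h(x_n)\}.\tag{4}$$

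PROOF. Fix $h$ in a cell $c$ and let $\sigma=y_nh(x_n)$. Let $p$ be the probability on the right of (4), and $p_{c'}$ the same probability conditioned on the cell $c'$. The last example multiplies the weight $Z_{c'}$ by $e^{-\beta\lambda(h,\xi_n)}a_{c'}$, where $a_{c'}=1+(e^{-\sigma\beta}-1)p_{c'}$. Hence
$$1+u(h)=\frac{a_c^{\,m-1}}{\sum_{c'}\nu^-(c')\,a_{c'}^{\,m}}.$$

If $\sigma=1$, all $a_{c'}$ lie in $[e^{-\beta},1]$, so the ratio lies in $[1,e^\beta]$. The numerator is at least 1, and $a_{c'}^m\le1-m(1-e^{-\beta})p_{c'}$. Therefore $1+u\ge[1-m(1-e^{-\beta})p]^{-1}$, which gives (4).

If $\sigma=-1$, all $a_{c'}$ lie in $[1,e^\beta]$, so the ratio lies in $[e^{-\beta},1]$. The numerator is at most 1, and $a_{c'}^m\ge1+(e^{m\beta}-1)p_{c'}$ by concavity. Therefore
$$1+u\le\frac1{1+(e^{m\beta}-1)p}\le1-(1-e^{-m\beta})p\le1-m(1-e^{-\beta})p,$$
using convexity in $p$ and then concavity in $m$. □

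Let $\xi_1',\dots,\xi_n'$ be an independent copy of the sample. For a bounded function $\phi(h,\xi)$, put $\bar\phi(h)=E\phi(h,\xi)$. The examples are exchangeable and $\nu^-$ is independent of $\xi_n$, so
$$E\int\sum_{i=1}^n[\phi(h,\xi_i)-\phi(h,\xi_i')]\,d\nu=nE\int u(h)\,[\phi(h,\xi_n)-\bar\phi(h)]\,d\nu^-.\tag{5}$$
We call a prior *narrow* if, under it, $\bar\lambda(h)$ lies almost surely in an interval of length $3/4$. The general case will be reduced to this one.

**LEMMA 3.** *For a narrow prior, $nE\int|u|\,d\nu^-\le C\sqrt{dn}$.*

PROOF. Take $\phi=yh(x)$ in (5). The left side is at most $C\sqrt{dn}$, by symmetrization and (F2). On the right, $u\phi=|u|$ by (4). Since $\int u\,d\nu^-=0$, a constant may be subtracted from $\bar\phi=1-2\bar\lambda$, and by narrowness we can make the result at most $3/4$ in absolute value. The right side is thus at least $\frac n4E\int|u|\,d\nu^-$. □

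## 4. Bounds on the Spread of the Posterior

We now apply (5) to the examples which distinguish between neighboring hypotheses. Fix a level $l$. For each of its cells put
$$W_c=W(g_c,r_l),\qquad \phi_c(h,\xi)=yh(x)1\{x\in W_c\},\qquad I_c=\{i:x_i\in W_c\text{ or }x_i'\in W_c\},$$
$$V_c=\sup_{h\in\mathcal H}\Big|\sum_{i\in I_c}[\lambda(h,\xi_i)-\lambda(h,\xi_i')]\Big|+\sup_{h\in\mathcal H}\Big|\sum_{i\in I_c}[\phi_c(h,\xi_i)-\phi_c(h,\xi_i')]\Big|.$$
We need to bound $V_c$ for a cell selected by the data. A union bound would cost the logarithm of the number of cells, and this is the loss we must avoid. The following lemma charges instead for the improbability of the selected cell under a coarser tempered posterior. Its proof conditions on a double sample, as do Catoni (2007) and Steinke & Zakynthinou (2020).

**LEMMA 4.** *Let $l'=l+\lceil\log_4A\rceil$, and let $c^+$ be the cell of level $l'$ containing $c$. For every random cell $J$ of level $l$ and every $t\ge2^{-l}/\sqrt A$,*
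$$t\,EV_J\le C\big(d\log A+t^2E|I_J|\big)+E\log\frac1{\nu_{l'}(J^+)}.\tag{6}$$

PROOF. Let independent fair signs decide which member of each pair $\{\xi_i,\xi_i'\}$ belongs to the sample. Write $E_\epsilon$ for expectation over the signs, given the pairs. The set $I_c$ is then fixed, and $V_c$ depends only on the signs in $I_c$. Each of these changes $V_c$ by at most 6, and $E_\epsilon V_c\le C\sqrt{d|I_c|}$ by (F2). By (F3),
$$E_\epsilon e^{vV_c}\le\exp\{C(d+v^2|I_c|)\}\qquad(v\ge0).\tag{7}$$

Let $w_c$ be the value taken by $\nu_{l'}(c^+)$ when, for every $i\in I_c$, the loss $\lambda(h,\xi_i)$ is replaced by $\frac12[\lambda(h,\xi_i)+\lambda(h,\xi_i')]$. It depends only on the signs outside $I_c$, and so is independent of $V_c$ under $E_\epsilon$. The replacement changes $\Lambda$ by at most $V_c/2$, uniformly in $h$. Since $2^{-l'}\le t$, Eq. (3) gives
$$w_ce^{-\beta tV_c}\le\nu_{l'}(c^+)\le w_ce^{\beta tV_c}.$$
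Consequently
$$E_\epsilon[\nu_{l'}(c^+)e^{tV_c}]\le E_\epsilon w_c\cdot E_\epsilon e^{(1+\beta)tV_c},\qquad E_\epsilon\nu_{l'}(c^+)\ge\frac{E_\epsilon w_c}{E_\epsilon e^{\beta tV_c}}.$$
Combining these with (7),
$$E_\epsilon\big[\nu_{l'}(c^+)\exp(tV_c-Ct^2|I_c|)\big]\le e^{Cd}E_\epsilon\nu_{l'}(c^+).$$

By Assumption 1(i), a cell of level $l'$ contains at most $(2A\,4^{l'-l})^d\le(8A^2)^d$ cells of level $l$. Summing over $c$ and averaging over the pairs, we obtain
$$E\sum_c\nu_{l'}(c^+)\exp(tV_c-Ct^2|I_c|)\le e^{Cd}(8A^2)^d.$$
Keep only the term $c=J$ and apply Jensen's inequality to the logarithm. □

We can now show that a single cell of the finest partition carries a substantial share of the posterior.

**THEOREM 1.** *Under Assumption 1, let $\mu_{\max}$ be the largest posterior mass of a cell of level 0. For every prior and every law of the labels,*
$$\log(1/\mu_{\max})=O_e(d\log A).$$

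PROOF. Suppose first that the prior is narrow. Let $S_l=-E\sum_c\nu_l(c)\log\nu_l(c)$, the sum being over the cells of level $l$, and let
$$S=\max\{d\log A,\ \sup_lS_l\}.$$
This number is finite, because no level has more than $|G_0|$ cells.

*Step 1: the selected cell.* Fix $j\le l$. Given the sample, draw $h$ from $\nu_j$, independently of the second sample. Let $c$ and $J$ be its cells of levels $j$ and $l$. With $l'$ as in Lemma 4, let $c^*$ be the heaviest cell of level $l'$. Then
$$\log\frac1{\nu_{l'}(J^+)}=\log\frac1{\nu_{l'}(c^*)}+2^{-l'}\log\frac{Z_{c^*}}{Z_{J^+}}.$$
The first term is at most the entropy of $\nu_{l'}$ on its cells. The second is at most $2^{-j}\log(Z/Z_c)$. This in turn is at most $\log(1/\nu_j(c))$, because $Z^m\le\sum_{c'}Z_{c'}^m$ for $m\le1$. The expectation of the left side is therefore at most $2S$.

By Lemma 2 we have $\nu_j\le e^\beta\nu_j^-$, so $x_n\in W_J$ with probability at most $e^\beta Ar_l$. The same holds for each $x_i$, while $x_i'\in W_J$ with probability at most $Ar_l$. Thus $E|I_J|\le CA\,4^ld$. Lemma 4 with $t=2^{-l}\sqrt{S/(Ad)}$ now yields
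$$EV_J\le C\,2^l\sqrt{AdS}.\tag{8}$$

*Step 2: the distance between two draws.* Write $J(h)$ for the level $l$ cell of $h$. Apply (5) to $\nu=\nu_j$ and $\phi(h,\xi)=\phi_{J(h)}(h,\xi)$. The left side is at most $EV_J$, since terms with $i\notin I_J$ vanish. Also $|\bar\phi|\le\min(1,Ar_l)\le\sqrt{Ar_l}$. By (4), Lemma 3 and (8),
$$nE\int|u(h)|\,1\{x_n\in W_{J(h)}\}\,d\nu_j^-\le EV_J+C\sqrt{Ar_ldn}\le C\,2^l\sqrt{AdS}.\tag{9}$$
Using (4) again and integrating over $x_n$, the left side of (9) is at least
$$n2^{-j}(1-e^{-\beta})\,E\iint D\big(\{h\ne h'\}\cap W_{J(h)}\big)\,d\nu_j^-(h)\,d\nu_j^-(h').$$

Suppose $3r_l<\rho(h,h')\le12r_l$. Both hypotheses then lie within $14r_l$ of the center of $J(h)$. By Assumption 1(ii), the part of $\{h\ne h'\}$ outside $W_{J(h)}$ has measure at most $2r_l$, so the integrand is at least $r_l$. Since $nr_l=4^ld$ and $\nu_j\le e^\beta\nu_j^-$, it follows that
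$$E\,\nu_j^{\otimes2}\{3r_l<\rho\le3r_{l+1}\}\le C\sqrt{AS/d}\;2^{j-l}.$$
Summing over $l\ge j+i$,
$$E\,\nu_j^{\otimes2}\{\rho>3r_{j+i}\}\le C\sqrt{AS/d}\;2^{-i}\qquad(i\ge0).\tag{10}$$

*Step 3: the entropy bounds itself.* Draw $h,h'$ independently from $\nu_j$, and let $M$ be the least $i\ge0$ with $\rho(h,h')\le3r_{j+i}$. By (10),
$$EM\le\sum_{i\ge0}\min\{1,C\sqrt{AS/d}\,2^{-i}\}\le C\log(AS/d).$$
Let $\mathcal K_i(h')$ be the set of level $j$ cells whose centers lie within $5\cdot4^ir_j$ of $h'$. It has at most $(5A\,4^i)^d$ members, and the cell of $h$ belongs to $\mathcal K_M(h')$. The weights
$$q(c\mid h')=\sum_{i\ge0}2^{-i-1}(5A\,4^i)^{-d}\,1\{c\in\mathcal K_i(h')\}$$
sum to at most one. Given the sample, $h$ is independent of $h'$, so the entropy of its cell is at most the expectation of $-\log q$. Hence
$$S_j\le(EM+1)\log2+d\log(5A)+d\,EM\log4\le Cd\log(AS/d).$$
This holds for every $j$, so $S/d\le C\log A+C\log(S/d)$. It follows that $S\le Cd\log A$. Inserting this in (10) with $j=0$ gives
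$$E\,\mu^{\otimes2}\{\rho>3r_i\}\le CA\,2^{-i}.\tag{11}$$

*Step 4: the heaviest cell.* By (11) and Markov's inequality, outside an event of probability $CA2^{-i}$ some ball of radius $3r_i$ has posterior mass at least $1/2$. Such a ball meets at most $(A\,4^{i+1})^d$ cells of level 0. Thus
$$\Pr\{\mu_{\max}<\tfrac12(A\,4^{i+1})^{-d}\}\le CA\,2^{-i}.\tag{12}$$

For a general prior, condition it on each of the sets $\{\bar\lambda\le3/4\}$ and $\{\bar\lambda\ge1/4\}$, omitting a set of mass zero. Both conditioned priors are narrow, and one of the two sets has posterior mass at least $1/2$. So (12) holds for every prior, with $\frac14$ in place of $\frac12$ and a larger $C$. Taking $i=\lceil\log_2(CA)\rceil+i'$ shows that $\log(1/\mu_{\max})$ exceeds $Cd(\log A+i')$ with probability at most $2^{-i'}$, for every $i'\ge0$. □

## 5. Hypothesis Spaces of Finite VC Dimension

To turn Theorem 1 into a formula for $L$, we must know that $\Lambda$ varies little across the cells favored by the posterior. This follows from the small influence of each example, in the spirit of the transfer arguments of differential privacy (Dwork, et al., 2015). All cells in this section are of level 0.

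**LEMMA 5.** *Under Assumption 1, the variable $Y=\sum_c\mu(c)e^{2\beta N(g_c)}$ satisfies $\log Y=O_e(d\log A)$.*

PROOF. Fix $c$ and let $K=\lceil e^{2\beta}\rceil$. Let $N_i$ be the count $N(g_c)$ computed after each of the first $i$ inputs has been replaced by a batch of $K$ fresh inputs. The weight $\mu(c)$ is always computed from the original sample. We claim that $E[\mu(c)e^{2\beta N_i}]$ is nondecreasing in $i$.

Condition on everything except $\xi_i$ and the $i$-th batch, and consider the count with position $i$ left empty. Adding one input raises it by 0 or 1. Let $U$ be the set of inputs which raise it, and $p=D(U)$. By Lemma 2, $\mu(c)$ varies by a factor of at most $K$ as $\xi_i$ varies. Under the law of $\xi_i$ reweighted by $\mu(c)$, the probability that $x_i\in U$ is therefore at most
$$\frac{Kp}{1-p+Kp}\le1-(1-p)^K.$$
The inequality holds because $(1-p)^{K-1}(1+(K-1)p)\le1$. The right side is the probability that the batch meets $U$, in which case the batch raises the count by at least 1. This proves the claim.

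Now $N_n$ is independent of $\mu(c)$, and is at most a sum of $K$ independent copies of $N(g_c)$. By (F4) and Assumption 1(iii),
$$E[\mu(c)e^{2\beta N(g_c)}]\le E\mu(c)\cdot\exp\{K(e^{2\beta}-1)\,d\log A\}.$$
Summing over $c$ gives $EY\le e^{Cd\log A}$, and $Y\ge1$. □

**THEOREM 2.** *Under Assumption 1, for every prior and every law of the labels,*
$$L=n\log z_\beta+\inf_{h\in\mathcal H}\Big\{\beta\Lambda(h)+\log\frac1{P(B(h,d/n))}\Big\}+O_e(d\log A).\tag{13}$$
*In particular, (13) holds for every class of VC dimension at most $d$, with remainder $O_e(d\log\theta)$.*

PROOF. Denote the infimum by $T$. Let $c$ be the heaviest cell. Since $c\subset B(g_c,r_0)$,
$$Z\mu_{\max}=Z_c\le P(c)\,e^{-\beta\Lambda(g_c)+\beta N(g_c)}\le e^{-T}e^{\beta N(g_c)}\le e^{-T}\,Y/\mu_{\max}.$$

Conversely, take any $h$ with $P(B(h,r_0))>0$. The cells meeting this ball have centers within $2r_0$ of $h$, so there are at most $(2A)^d$ of them. One of them, say $c$, has $P(c)\ge(2A)^{-d}P(B(h,r_0))$. On this cell $\Lambda\le\Lambda(h)+2N(g_c)$. Hence
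$$P(B(h,r_0))\,e^{-\beta\Lambda(h)}\le(2A)^dZ_c\,e^{2\beta N(g_c)}\le(2A)^dZY,$$
and so $e^{-T}\le(2A)^dZY$. Together the two bounds give
$$|\log Z+T|\le d\log(2A)+\log Y+2\log(1/\mu_{\max}).$$
Theorem 1 and Lemma 5 now prove (13), and Lemma 1 gives the last statement. □

Theorem 1 of Meir & Merhav (1995) is the first order consequence of (13). For fixed $d$ the remainder is $O_e(\log n)$. If the prior charges the set $\{\bar\lambda<\lambda^*+\epsilon\}$, then by (F1) some ball of radius $d/n$ centered in that set has mass at least a constant times $n^{-d}$. Using (F2) for the lower bound, $ET$ lies between $\beta n\lambda^*-C\sqrt{dn}$ and $\beta n(\lambda^*+\epsilon)+O(\log n)$.

The order $d\log\theta$ cannot be reduced in general. Let $D$ be uniform on $d$ blocks of $b$ points, and let $\mathcal H$ consist of the functions equal to $+1$ at exactly one point of each block. Take the uniform prior, the target $f\equiv-1$ and $n=4db$, so that $\theta\le4b$. A ball of radius $d/n$ allows changes in at most $d/8$ blocks, and so contains at most $2^db^{d/8}$ of the $b^d$ hypotheses. Thus $T\ge\frac78d\log b-d\log2$, whereas $-E\log Z\le\beta n/b=4\beta d$ by Jensen's inequality.

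For regular parametric classes $\theta$ is bounded, and (13) becomes explicit.

**THEOREM 3.** *Let $\mathcal H=\{h_w:w\in\Omega\}$ have finite VC dimension, where $\Omega\subset R^k$ is compact and convex with nonempty interior. Let the prior have a density bounded between two positive constants. Suppose that for some $a,c_1,c_2>0$ and all $w,w'\in\Omega$, $t>0$,*
$$\rho(h_w,h_{w'})\ge c_1|w-w'|^a,\qquad D\{x:h_v(x)\ne h_w(x)\text{ for some }|v-w|\le t\}\le c_2t^a.$$
*Then, for every law of the labels,*
$$L=n\log z_\beta+\beta\Lambda_{\min}+\frac ka\log n+O_e(1).\tag{14}$$
*The constant depends on $\beta$, $\mathcal H$, $D$ and $P$, but not on $n$ or on the target.*

PROOF. A ball $B(h_w,r)$ involves only parameters within $(r/c_1)^{1/a}$ of $w$, so $\theta\le\max(e,c_2/c_1)$. It includes all parameters within $(r/c_2)^{1/a}$ of $w$. By convexity, the part of $\Omega$ within a small distance $t$ of any of its points has volume of order $t^k$. Hence $-\log P(B(h,d/n))=(k/a)\log n+O(1)$ uniformly in $h$, and Theorem 2 applies. □

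The regular case, which gives Eq. (1), is $a=1$. It holds, for example, for Euclidean balls with radii in $[1,2]$ and centers in a cube, under Gaussian inputs. For a realizable rule $\Lambda_{\min}=0$ and $\bar\lambda(h_w)=\rho(h_w,f)$. The index of continuity $s$ of the expected error then equals $a$, and (14) reduces to Theorem 2 of Meir & Merhav (1995). For an unrealizable rule the two indices may differ, a smooth minimum having $s=2$ and $a=1$. Equation (14) shows that the penalty is governed by $a$, which is a property of the class and the inputs alone.

## 6. The Thermodynamic Limit

Consider now the perceptron $h_w(x)=\mathrm{sgn}(w\cdot x)$, with $w$ on the unit sphere of $R^d$, $d\ge2$. We assume that every two-dimensional orthogonal projection of $D$ has a density $p$ satisfying
$$c_0\,1\{|z|\le c_0\}\le p(z)\le c_0^{-1}e^{-c_0|z|}.\tag{15}$$
This holds with an absolute $c_0>0$ for the standard Gaussian law, and more generally for all isotropic log-concave laws (Lovász & Vempala, 2007; Klivans, et al., 2009). Every spherically symmetric law without an atom at the origin is also covered. Indeed, the length of an input may be replaced by an independent Gaussian length without affecting any $h_w(x)$.

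The coefficient $\theta$ grows with $d$ in this model, which is why Theorem 2 was stated in terms of $A$. The next lemma is proved in Appendix B.

**LEMMA 6.** *Under (15) there are constants $\kappa$ and $A$, depending only on $c_0$, such that Assumption 1 holds and $\kappa^{-1}|w-w'|\le\rho(h_w,h_{w'})\le\kappa|w-w'|$.*

**THEOREM 4.** *For the perceptron with the uniform prior and inputs satisfying (15), for every law of the labels and all $n\ge d\ge2$,*
$$L=n\log z_\beta+\beta\Lambda_{\min}+(d-1)\log\frac nd+O_e(d).\tag{16}$$
*The constant depends only on $\beta$ and $c_0$.*

PROOF. The VC dimension is $d$. A spherical cap of Euclidean radius $t\le2$ has uniform measure between $(t/C)^{d-1}$ and $(Ct)^{d-1}$, with $C$ absolute. By Lemma 6, $-\log P(B(h,d/n))=(d-1)\log(n/d)+O(d)$ uniformly in $h$. Apply Theorem 2. □

With $\alpha=n/d$, Eq. (16) gives
$$\frac{EL}n=\log z_\beta+\beta\,\frac{E\Lambda_{\min}}n+\Big(1-\frac1d\Big)\frac{\log\alpha}\alpha+O\Big(\frac1\alpha\Big).\tag{17}$$
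The term $\log\alpha/\alpha$ was found for the realizable perceptron by Györgyi & Tishby (1990), using replicas. We see that it is present, with the same coefficient, for every target.

It is instructive to compare (17) with the upper bound of Meir & Merhav (1995, Lemma 1),
$$-E\log Z\le-\log\int e^{-\beta n\bar\lambda}\,dP.\tag{18}$$
The right side is never smaller than $\beta n\lambda^*$. When the minimum of the expected error is flat, the left side behaves quite differently.

**COROLLARY 1.** *In the setting of Theorem 4, suppose that $\bar\lambda(h_w)\le\lambda^*+b|w-w^*|^s$ for all $w$, with fixed $b$ and $s>1$. Then, uniformly in $d$,*
$$\frac{\alpha}{\log\alpha}\Big(\log z_\beta+\beta\lambda^*-\frac{EL}n\Big)\to+\infty\qquad(\alpha\to\infty).$$

PROOF. Put $\Gamma=n\lambda^*-E\Lambda_{\min}$, which does not depend on the temperature. Use (18) at an arbitrary inverse temperature $\gamma$, restricting the integral to the cap of radius $\alpha^{-1/s}$ about $w^*$. The resulting bound is $\gamma n\lambda^*+s^{-1}(d-1)\log\alpha+O(d)$. Comparison with (16) at the same $\gamma$ gives
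$$\gamma\Gamma\ge(1-1/s)(d-1)\log\alpha-C(\gamma,b,c_0)\,d.$$
Since $\gamma$ may be arbitrarily small, $\Gamma/(d\log\alpha)\to\infty$. The claim now follows from (17). □

An example is the unrealizable rule $f(x)=\mathrm{sgn}(w^*\cdot x-\delta)$, $\delta\ne0$, with Gaussian inputs, considered in Appendix A of Meir & Merhav (1995). By symmetry, every $h_w$ errs on half of the slab $|w^*\cdot x|<|\delta|$. Outside the slab $f=h_{w^*}$, and an error requires $|(w-w^*)\cdot x|\ge|\delta|$. Chebyshev's inequality gives the hypothesis of the corollary with $s=2$ and $b=\delta^{-2}$. For this rule the bound (18) converges faster than in the realizable case. The stochastic complexity itself converges more slowly, and from below.

## 7. On the Optimal Temperature

The logarithmic terms in (14) and (16) do not depend on $\beta$, and this locates the best temperature for compression. The function $F(\beta)=-\log Z$ is concave, with derivative $\int\Lambda\,d\mu$. In the setting of Theorem 3 or Theorem 4 we therefore have
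$$\Lambda_{\min}\le\int\Lambda\,d\mu\le\frac2\beta\,[F(\beta)-F(\beta/2)]=\Lambda_{\min}+O_e(d).\tag{19}$$
A hypothesis drawn from the posterior thus makes, on average, only a bounded number of avoidable training errors per parameter.

Since $\partial_\beta EL=E\int\Lambda\,d\mu-n/(1+e^\beta)$, every stationary point $\beta^*$ of $EL$ in a fixed compact subset of $(0,\infty)$ satisfies
$$\frac1{1+e^{\beta^*}}=\lambda^*-\frac\Gamma n+O\Big(\frac dn\Big).\tag{20}$$
For $0<\lambda^*<1/2$ this confirms the limit $\log((1-\lambda^*)/\lambda^*)$, which Meir & Merhav (1995) obtained by optimizing their upper bound. Under the conditions of Corollary 1, the correction to that limit is positive and of larger order than $\log\alpha/\alpha$.

## 8. Discussion

We have shown that the stochastic complexity of an unrealizable rule admits an expansion as precise as that of a realizable one, both for regular finite-dimensional classes and for the perceptron in the thermodynamic limit. The expansion is centered at the minimal empirical error, as Rissanen's formula for smooth models is centered at the maximized likelihood. Once this is done, the target no longer affects the logarithmic term. A model selection criterion meant to approximate the stochastic complexity under the 0-1 loss should accordingly charge $\log n$ per parameter in the regular case, twice the usual amount.

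Several questions remain. We have not evaluated $E\Lambda_{\min}$, which does depend on the target, to the precision of (14). Nor have we shown that the remainder converges in distribution. Finally, our constants are not uniform as $\beta\to0$. It would be of interest to describe the crossover from the localized regime studied here to the high temperature regime, where (18) becomes accurate.

## Appendix A

We prove Lemma 1. For (i), the members of $B(g,tr)$ agree outside $\mathrm{DIS}(g,tr)$, which has measure $q\le\theta tr$. If $q\le r$, an $r$-separated subset has at most one member. Otherwise it is $(r/q)$-separated under $D$ conditioned on this set, and (F1) bounds its size by $(4e^2\theta t)^d$. For (ii), take $W(g,r)=\mathrm{DIS}(g,14r)$, which has measure at most $14\theta r$.

For (iii) we use a shifted symmetrization, as in Zhivotovskiy & Hanneke (2018). For $h\in B(g,2r_0)$ let $a_i=1\{h(x_i)\ne g(x_i)\}$, and define $a_i'$ likewise from the second sample. Since $E\sum a_i'\le2d$,
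$$EN(g)\le4d+E\sup_h\sum_i(a_i-2a_i')=4d+E\sup_h\sum_i\big[\tfrac32\epsilon_i(a_i-a_i')-\tfrac12(a_i+a_i')\big].$$
For fixed $h$, the moment generating function of the last sum over the signs is at most $\exp\{(\frac98t^2-\frac12t)\sum_i(a_i+a_i')\}$, which equals 1 at $t=4/9$. The expected supremum is thus at most $\frac94E\log\Pi$, where $\Pi$ is the number of patterns produced by the ball on the double sample.

Let $M$ be the number of points of the double sample in $\mathrm{DIS}(g,2r_0)$. Sauer's lemma gives $\log\Pi\le d\log(e(1+M/d))$, and $EM\le4\theta d$. By Jensen's inequality, $EN(g)\le Cd\log\theta$. □

## Appendix B

We prove Lemma 6. Constants here depend only on $c_0$. Two perceptrons at angle $\psi$ disagree on a double wedge of opening $\psi$, whose measure lies between $c_0^3\psi$ and $2\psi/c_0^3$ by (15). This gives the comparison of distances. Property (i) then follows from the usual volume bound for packings in $R^d$.

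Suppose $\rho(h_w,h_{w'})\le r\le1/\kappa$. Then $|w-w'|\le1$, so $\psi\le\pi/3$ and $\tan\psi\le2\kappa r$. Hence there is a unit vector $v\perp w$ such that
$$h_w(x)\ne h_{w'}(x)\ \Longrightarrow\ |w\cdot x|\le2\kappa r\,|v\cdot x|.\tag{21}$$

For (ii) we follow Balcan & Long (2013) and take $W(h_w,r)=\{|w\cdot x|\le Kr\}$, which has measure at most $CKr$. If $14r\le1/\kappa$, then by (21) and (15) a member of $B(h_w,14r)$ disagrees with $h_w$ outside this set with probability at most
$$Cr\int_{K/(28\kappa)}^\infty te^{-c_0t}\,dt.$$
This is at most $r$ for a sufficiently large constant $K$. If $14r>1/\kappa$, take $W=X$.

For (iii) we may assume $2r_0\le1/\kappa$, since otherwise $N(h_w)\le n\le2\kappa d$. Put $\eta=4\kappa r_0$, $\tau=|w\cdot x|$ and $K=8/c_0$. For $v\perp w$ define
$$\varphi_v(x)=1\{\tau\le K\eta\}+1\{\tau>K\eta\}\Big(\frac{2\eta|v\cdot x|}\tau-1\Big)_+.$$
By (21), $N(h_w)\le\sup_{|v|=1}\sum_i\varphi_v(x_i)$. The sum is convex in $v$. The unit ball of $w^\perp$ lies in the convex hull of a set $\mathcal V$ of at most $5^d$ vectors of length 2, obtained by doubling a $\frac12$-net of its sphere. So the supremum is at most the maximum over $\mathcal V$.

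Fix $v\in\mathcal V$ and put $t=|v\cdot x|/2$. The second term of $\varphi_v$ vanishes unless $\tau<4\eta t$, and it never exceeds $4t/K=c_0t/2$. By (15),
$$Ee^{\varphi_v(x)}-1\le CK\eta+C\eta\int_0^\infty te^{c_0t/2}e^{-c_0t}\,dt\le Cr_0.$$
It follows that
$$EN(h_w)\le\log\sum_{v\in\mathcal V}\big(Ee^{\varphi_v(x)}\big)^n\le d\log5+Cnr_0\le Cd.\qquad\square$$

## References

Amari, S., & Murata, N. (1993). Statistical theory of learning curves under entropic loss criterion, *Neural Computation*, 5:140–153.

Balcan, M.-F., & Long, P.M. (2013). Active and passive learning of linear separators under log-concave distributions. In *Proceedings of COLT*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

Caponnetto, A., & Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes, *J. Mach. Learn. Res.*, 7:2565–2583.

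Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, Institute of Mathematical Statistics.

Chen, H.-B., & Mourrat, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models, arXiv:2611.20870.

Clarke, B.S., & Barron, A.R. (1990). Information-theoretic asymptotics of Bayes methods, *IEEE Trans. Inf. Theory*, 36:453–471.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *Proceedings of STOC*.

Fyodorov, Y.V. (2008). On statistical mechanics of a single particle in high-dimensional random landscapes, arXiv:0801.0732.

Ghosal, S., & Samanta, T. (1997). Expansion of Bayes risk for entropy loss and reference prior in nonregular cases, *Statistics & Decisions*, 15:129–140.

Giné, E., & Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.*, 34:1143–1216.

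Golosov, A.O. (1984). Localization of random walks in one-dimensional random environments, *Commun. Math. Phys.*, 92:491–506.

Györgyi, G., & Tishby, N. (1990). Statistical theory of learning a rule. In W.K. Theumann and R. Köberle (Eds.), *Neural Networks and Spin Glasses*, World Scientific.

Hanneke, S. (2007). A bound on the label complexity of agnostic active learning. In *Proceedings of ICML*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory A*, 69:217–232.

Jun, S.J., Pinkse, J., & Wan, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators, *J. Econometrics*, 187:201–216.

Kim, J., & Pollard, D. (1990). Cube root asymptotics, *Ann. Stat.*, 18:191–219.

Klivans, A.R., Long, P.M., & Tang, A.K. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. In *Proceedings of APPROX-RANDOM*.

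Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Struct. Algorithms*, 30:307–358.

Meir, R., & Merhav, N. (1995). On the stochastic complexity of learning realizable and unrealizable rules, *Machine Learning*, 19:241–261.

Monasson, R. (1995). Structural glass transition and the entropy of the metastable states, *Phys. Rev. Lett.*, 75:2847–2850.

Mulmuley, K., Vazirani, U.V., & Vazirani, V.V. (1987). Matching is as easy as matrix inversion, *Combinatorica*, 7:105–113.

OpenAI (2026). The free energy of the spherical random perceptron, preprint, github.com/openai/math.

Rissanen, J. (1986). Stochastic complexity and modeling, *Ann. Stat.*, 14:1080–1100.

Steinke, T., & Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. In *Proceedings of COLT*.

Syring, N., & Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses, *Bernoulli*, 29:1080–1108.

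Wang, C., & Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory, arXiv:2604.17219.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

Yamanishi, K. (1998). A decision-theoretic extension of stochastic complexity and its applications to learning, *IEEE Trans. Inf. Theory*, 44:1424–1439.

Zhang, C., & Chaudhuri, K. (2014). Beyond disagreement-based agnostic active learning. In *Advances in Neural Information Processing Systems 27*.

Zhivotovskiy, N., & Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities, *Theor. Comput. Sci.*, 742:27–49.
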